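\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Anonymity and strategy-proofness with single-peaked and single-dipped Euclidean preferences in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A public facility is to be located in $\R^d$. Each agent wants it either as close to, or as far from, a privately known point of $\R^d$ as possible, in Euclidean distance. Which of the two she wants is public. Assuming that neither type has exactly one member, we determine the structure of all strategy-proof and type-anonymous rules, up to tie-breaking. We impose no continuity, unanimity or efficiency, and no condition on the range. Every such rule is an orthogonal product of one-dimensional rules of the kind found by Gallo (2024), a median followed by quota votes, and of one continuous rule that ignores the single-dipped agents. In the plane, and in any dimension if the range contains no segment, the one-dimensional factors suffice, so the characterization is fully explicit. Apart from ties, the single-dipped agents can only help to choose a corner of a rectangular box selected by the others. If the range is connected, they have no influence.
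\end{abstract}

\noindent\textit{JEL-Numbers:} D71, D82, H41.

\section*{Introduction}

Some residents of a city would like the new stadium next door, and others would like it at the far end of town. How can both groups take part in choosing the site? We look for procedures under which nobody gains by lying (\emph{strategy-proofness}) and members of the same group are treated alike (\emph{type-anonymity}).

If the city is a line, the answer is known. The impossibility of Gibbard (1973) and Satterthwaite (1975) gives way to generalized medians when preferences are single-peaked (Moulin, 1980; Barber\`a and Jackson, 1994), and to votes between two sites when they are single-dipped (Barber\`a, Berga and Moreno, 2012; Manjunath, 2014). Feigenbaum and Sethuraman (2015) and Alcalde-Unzu and Vorsatz (2018) study societies with both kinds of agents. When each agent's type is public, Alcalde-Unzu, Gallo and Vorsatz (2024) characterize the strategy-proof rules, and Gallo (2024) characterizes the type-anonymous ones. In the latter, a median of the peaks and some fixed locations selects one site or two contiguous sites, and a vote with quotas settles the choice in the second case. The single-dipped agents therefore matter only across \emph{gaps} in the range of the rule.

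A city has two dimensions, and there a range can have holes of every shape. It can be a ring, a curve, a union of districts or a scattered set of plots. Which ranges allow the single-dipped agents a voice, and through which rules? Since the domain of all convex preferences leads back to dictatorship (Zhou, 1991), we study this question for preferences given by Euclidean distance.

The classical results for these preferences exclude holes. Kim and Roush (1984) show that the \emph{continuous}, anonymous and strategy-proof rules for single-peaked agents in the plane are coordinatewise medians. Peters, van der Stel and Storcken (1993) show that continuity is there equivalent to convexity of the range. In higher dimensions, Jia (2026) obtains coordinatewise rules within a class of continuous, unanimous and translation-equivariant rules. Discontinuous rules are described on the line by Mass\'o and Moreno de Barreda (2011). Border and Jordan (1983) and Barber\`a, Mass\'o and Serizawa (1998) use richer domains in which the coordinate axes are given in advance. For single-dipped agents alone, \"Ozt\"urk, Peters and Storcken (2013, 2014) study planar regions under Pareto optimality and find a special role for rectangles.

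We allow both types, any dimension and any range. We assume that peaks and dips can lie anywhere in $\R^d$ and that neither type has exactly one member. Theorem~\ref{main} shows that a discontinuity cannot remain local. It extends along a whole hyperplane, the range avoids a slab around that hyperplane, and the perpendicular coordinate is decided separately from the others. Up to ties, that coordinate is chosen by a median followed by quota votes. Once all such coordinates are removed, what remains is continuous and ignores the single-dipped agents. In the plane, this and the theorem of Kim and Roush give an explicit list of all rules, again up to ties (Corollary~\ref{plane}). As far as we know, the list is new even when all agents are single-peaked.

The proof uses option sets (Barber\`a and Peleg, 1990) and the convexity of indirect utility (Rochet, 1987). Lemma~\ref{dom} is the Euclidean counterpart of a comparison that Chen and Wang (2026) prove, by the same contraction toward unanimous profiles, for linear preferences on a strictly convex surface. One step uses the topological obstruction to anonymous aggregation on spheres (Chichilnisky, 1980).

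Section~\ref{s1} sets out the model, and Section~\ref{s2} collects the tools. Section~\ref{s3} describes the rules and states the characterization. Sections~\ref{s4} and~\ref{s5} prove it, and Section~\ref{s6} concludes.

\section{The model and definitions}\label{s1}

The set of agents $N=\{1,\dots,n\}$ is partitioned into two publicly known sets $A$ and $D$, either of which may be empty. Let $a=|A|$. Each agent $i$ has a private point $p_i\in\R^d$. If $i\in A$, she is \textbf{single-peaked} and prefers locations closer to $p_i$. If $i\in D$, she is \textbf{single-dipped} and prefers locations farther from $p_i$.

A \textbf{rule} is any function $f:(\R^d)^N\to\R^d$. Its range is arbitrary, so our results also cover rules confined to a given set of feasible sites.

\medskip\noindent\textbf{Strategy-proofness:} For all $p$, $i$ and $p_i'$, we have $|f(p)-p_i|\le|f(p_i',p_{-i})-p_i|$ if $i\in A$, and the reverse inequality if $i\in D$.

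\medskip\noindent\textbf{Type-anonymity:} Permuting the reports within $A$ or within $D$ does not change the outcome.

\medskip
Type-anonymity places no restriction on an agent who is alone in her type. She could dictate over any compact set. This is why our theorem assumes $|A|\ne1$ and $|D|\neq1$.

\section{Preliminaries}\label{s2}

\subsection{Continuous rules for single-peaked agents in the plane}

The following result is used only in Corollary~\ref{plane}.

\begin{proposition}[Kim and Roush, 1984]\label{KR}
Let $d=2$, $D=\emptyset$ and $a\ge2$. If a rule is continuous, anonymous and strategy-proof, then in some orthonormal basis each coordinate of the outcome is the median of the corresponding coordinates of the peaks and $a+1$ constants in $\R\cup\{\pm\infty\}$.
\end{proposition}

\subsection{Option sets and value functions}

Let $u(z,x)=\ip zx-|x|^2/2$. An agent at $z$ maximizes $u(z,\cdot)$ if she is single-peaked and minimizes it if she is single-dipped. The \textbf{value function} of a nonempty set $O\subseteq\R^d$ is $v(z)=\sup_{x\in O}u(z,x)$ in the first case. In the second case it is the infimum, and $O$ must be bounded. The optimizers in the closure of $O$ are the \textbf{best points} at $z$. The function $v$ is convex or concave, respectively, and $\partial v$ denotes its subdifferential or superdifferential. We use five standard facts.

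\begin{itemize}
\item[(V1)] $\partial v(z)$ is the convex hull of the best points at $z$. These lie on a sphere centered at $z$, so they are exactly its extreme points. Limits of best points at $z_m\to z$ are best points at $z$.
\item[(V2)] If $x$ is a best point at $z$, it is the only best point at $z_x(s)=z\pm s(x-z)$ for $0<s<1$. The sign is $+$ for a single-peaked agent and $-$ for a single-dipped one.
\item[(V3)] Suppose $v$ is differentiable everywhere. In the single-peaked case the closure of $O$ is convex (Motzkin's theorem), so $\nabla v$ is $1$-Lipschitz. In the single-dipped case $O$ is a singleton, as the first-order condition at the center of the smallest ball containing $O$ shows.
\item[(V4)] The set where $\dim\partial v\ge2$ has zero $(d-1)$-dimensional Hausdorff measure (Alberti, Ambrosio and Cannarsa, 1992). Hence, on almost every line with a given direction, each point has at most two best points.
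\item[(V5)] If $v$ is a sum of functions of mutually orthogonal components of $z$, each summand is a value function up to a constant. To see this, freeze the other components at points where their summands are differentiable.
\end{itemize}

Let $f$ be strategy-proof and put $v_i(p)=u(p_i,f(p))$. Then $v_i(\cdot,p_{-i})$ is the value function of the \textbf{option set} $\{f(z,p_{-i}):z\in\R^d\}$, and $f(p)$ is a best point at $p_i$. Changing reports one at a time gives two more facts.

\begin{itemize}
\item[(R1)] Agents of one type who are made to report a common point act as one agent of that type, and the merged rule is strategy-proof. Their common report $z$ yields an outcome that is best at $z$ among all those they can jointly obtain.
\item[(R2)] If all reports in $p$ and $p'$ are within $\varepsilon$ of $z$, then $|f(p)-z|$ and $|f(p')-z|$ differ by at most $2n\varepsilon$. In particular, $f$ is locally bounded.
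\end{itemize}

The next lemma lets us argue almost everywhere (a.e.) and recover the remaining profiles at the end.

\begin{lemma}\label{meas}
A strategy-proof rule $f$ is Lebesgue measurable. For every null set $Z$ of profiles and every profile $p$, there are profiles $p^m\notin Z$ with $p^m\to p$ and $f(p^m)\to f(p)$.
\end{lemma}

\begin{proof}
We prove both claims by induction on $n$. The function $v_1$ is continuous in $p_1$ and, by induction, measurable in $p_{-1}$. Hence it is jointly measurable, and so is $f$, which equals $\nabla_{p_1}v_1$ a.e.

By (V1) and (V2), arbitrarily near $p_1$ there are open sets of reports $z$ for which $f(z,p_{-1})$ is arbitrarily near $f(p)$. Choose such a $z$ for which the section of $Z$ is null, and apply the induction hypothesis to $f(z,\cdot)$.
\end{proof}

\section{Strategy-proof and type-anonymous rules in $\R^d$}\label{s3}

We first describe the rule that operates on one axis. It is the two-step rule of Gallo (2024), written for Euclidean preferences.

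\subsection{First step}

Let $\Omega\subseteq\R$ be closed and nonempty. A \textbf{gap} is a pair $(x,y)$ of points of $\Omega$, with $x<y$ and no point of $\Omega$ between them. Order points and gaps together by placing each gap between its endpoints. Let $\pi(t)$ be the point of $\Omega$ nearest to $t$, taking the larger one in case of a tie.

The first step takes the median of the $a$ points $\pi(t_i)$, $i\in A$, and of $a+1$ fixed locations, which may be points or gaps. When this is done on several orthogonal axes, the result is a box.

\begin{example}\label{ex1}
Let $d=2$ and $|A|=|D|=3$. On the first axis take $\Omega=[0,2]\cup[4,6]$, with fixed locations $0$, $6$ and two copies of the gap $(2,4)$. On the second take $\Omega=\{0,1\}$, with fixed locations $0$, $1$ and two copies of the gap. The peaks $(1,0.2)$, $(1.5,0.3)$, $(0.5,0)$ select the single site $(1.5,0)$. The peaks $(1,0.2)$, $(1.5,0.9)$, $(5,0.8)$ select the gap on both axes, which leaves the four sites $\{2,4\}\times\{0,1\}$.
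\end{example}

\subsection{Second step}

Each fixed location that is a gap $(x,y)$ carries a quota $\kappa\in\{1,\dots,|D|\}$. It is resolved by a \textbf{quota vote}: it becomes $y$ if at least $\kappa$ agents $j\in D$ have $t_j\le(x+y)/2$, and $x$ otherwise. The median is then recomputed.

\begin{example}[Example~\ref{ex1} continued]
On each axis, give the two gaps the quotas $1$ and $3$, and keep the second list of peaks. The dips $(0,2)$, $(1,3)$, $(6,2)$ lead to the site $(2,0)$. If the last dip moves to $(2.5,0)$, the site becomes $(4,1)$.
\end{example}

\begin{definition}
A \textbf{median--quota rule} on $\Omega$ is a function $h:\R^N\to\R$ of the form
\[
h(t)=\med\big\{(\pi(t_i))_{i\in A},\ \gamma_0(t_D),\dots,\gamma_a(t_D)\big\},
\]
where each $\gamma_k$ is a constant in $\Omega\cup\{\pm\infty\}$ or a quota vote on a gap of $\Omega$. The $\gamma_k$ are neither all $+\infty$ nor all $-\infty$.
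\end{definition}

If the first step selects a point, that point is the outcome. If it selects a gap, the outcome is one of its endpoints, and it is monotone in the numbers of agents in $A$ and in $D$ who support that endpoint. This is the double-quota vote of Gallo (2024).

\subsection{The characterization}

\begin{definition}
Let $e_1,\dots,e_k$ be orthonormal vectors, $0\le k\le d$. Let $E$ be their orthogonal complement and $z^E$ the projection of $z$ on $E$. An \textbf{orthogonal two-step rule} is a rule
\[
F(p)=F_0\big((p_i^E)_{i\in A}\big)+\sum_{l=1}^k h_l\big((\ip{e_l}{p_i})_{i\in N}\big)\,e_l ,
\]
where each $h_l$ is a median--quota rule on a set $\Omega_l$, and $F_0:E^A\to E$ is continuous, anonymous and strategy-proof (a constant if $A=\emptyset$). A profile is \textbf{tie-free} if no $\ip{e_l}{p_i}$ is the midpoint of a gap of $\Omega_l$.
\end{definition}

Thus ties arise only when some report lies on one of countably many fixed hyperplanes.

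\begin{theorem}\label{main}
Let $d\ge1$, $|A|\ne1$ and $|D|\ne1$.
\begin{itemize}
\item[(i)] Every orthogonal two-step rule is strategy-proof and type-anonymous.
\item[(ii)] For every strategy-proof and type-anonymous rule $f$, there is an orthogonal two-step rule $F$ such that $f=F$ at all tie-free profiles. At any other profile $p$, the outcome $f(p)$ is a limit of outcomes $F(p^m)$ at tie-free profiles $p^m\to p$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{plane}
Let $|A|\ne1$ and $|D|\ne1$, and let $f$ be strategy-proof and type-anonymous. Suppose that $d\le2$, or that the range of $f$ contains no nondegenerate segment. Then Theorem~\ref{main}(ii) holds with $E=\{0\}$. That is, up to ties, $f$ applies a median--quota rule to each coordinate in some orthonormal basis.
\end{corollary}

\begin{corollary}\label{voice}
Let $|A|\ne1$ and $|D|\ne1$, and let $f$ be strategy-proof and type-anonymous.
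\begin{itemize}
\item[(i)] For almost every $p_A$, all outcomes $f(p_A,p_D)$ are corners of one, possibly degenerate, rectangular box.
\item[(ii)] If the range of $f$ is connected, then $f$ is continuous and does not depend on $p_D$.
\item[(iii)] If the range contains neither three collinear points nor the four corners of a rectangle, it has at most two points.
\end{itemize}
\end{corollary}

The factor $F_0$ cannot always be dropped. Let $a=2$, let $C\subset\R^3$ be the self-dual circular cone, and let $\Pi_C$ be the nearest-point map onto $C$. Moreau's decomposition gives $p+\Pi_C(q-p)=q+\Pi_C(p-q)$. This expression defines a continuous, anonymous and strategy-proof rule. Its option sets are translates of $C$, so it is not coordinatewise in any basis.

\section{Rules for two agents}\label{s4}

We need two notions. Let $v$ be a value function and $H$ a hyperplane with unit normal $e$. The \textbf{jump} of $v$ at $z\in H$ is the sum of directional derivatives $v'(z;e)+v'(z;-e)$. We call $H$ a \textbf{wall} of $v$ if the jump equals one constant $c\ne0$ at almost every point of $H$. For $d=1$, a wall is just a kink.

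The restriction $v|_H$ is differentiable a.e.\ on $H$. So at almost every point of a wall there are exactly two best points. They are mirror images in $H$, at distance $|c|/2$ from it. By (V1), $v$ is differentiable at no point of a wall.

Given a unit vector $e$, we take it as the first basis vector and write $z=(z^1,z^\perp)$. A value function is \textbf{separable along} $e$ if it is a function of $z^1$ plus a function of $z^\perp$. Its subdifferentials are then products, which gives:
\begin{itemize}
\item[(V6)] If $v$ is separable along $e$, the normal of each of its walls is parallel or orthogonal to $e$.
\end{itemize}
Derivatives of a strategy-proof rule are understood as distributions. Since $f=\nabla_{p_i}v_i$, we may define
\[
\sigma_i=\partial_{p_i^1}f^\perp=\nabla_{p_i^\perp}f^1 .
\]
The rule \textbf{splits along} $e$ if $\sigma_i=0$ for all $i$. Equivalently, up to a null set, $f^1$ depends only on the first coordinates of the reports and $f^\perp$ only on the others.

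In the rest of this section, $f(p,q)$ is a strategy-proof rule for two agents.

\subsection{Agents of arbitrary types}

\begin{lemma}\label{line}
Restrict both reports to a line, identified with $\R$ by arc length.
\begin{itemize}
\item[(i)] For $t<t'$ and every point $r$ of the line, $u(r,f(s,t'))-u(r,f(s,t))$ is constant in $s$ on each component of $\R\setminus[t,t']$.
\item[(ii)] For all but countably many $s$, the function $t\mapsto v_2(s,t)$ is differentiable at $t=s$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $h$ be the component of $f$ along the line. The difference in the statement has the form $rk(s)-m(s)$, where $k(s)=h(s,t')-h(s,t)$. By agent 2's incentive constraints, it vanishes at some $r=\tau(s)\in[t,t']$. The function
\[
w(s)=v_1(s,t')-v_1(s,t)=sk(s)-m(s)=(s-\tau(s))k(s)
\]
is locally Lipschitz, with $w'=k$ a.e. Hence
\[
k-\frac{w}{s-t}=\frac{(\tau-t)k}{s-t},\qquad \Big(\frac w{s-t}\Big)'=\frac{(\tau-t)k}{(s-t)^2}\quad\text{a.e.}
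\]
If $[s_0,s_1]$ is at distance at least $\eta>0$ from $[t,t']$, it follows that
\[
|k(s_1)-k(s_0)|\le(t'-t)\Big(\frac{|k(s_0)|+|k(s_1)|}{\eta}+\frac1{\eta^2}\int_{s_0}^{s_1}|k|\Big).
\]
Divide $[t,t']$ into $M$ equal pieces, apply this bound to each, and add. Since $h(s,\cdot)$ is monotone, the absolute values of the increments add up to $|k(s)|$. We obtain the same bound divided by $M$. Thus $k$ is constant on each component, and $w'=k$ shows that $m$ is too.

(ii) For $\alpha<t<s<\beta$, part (i) gives, for all $r$,
\[
u(r,f(s,t))=u(r,f(s,\alpha))+u(r,f(\beta,t))-u(r,f(\beta,\alpha)).
\]
Comparing slopes in $r$ gives the same identity for $h$. Taking $r=t$ and letting $t\uparrow s$ gives
\[
v_2(s,s)=v_1(s,\alpha)+v_2(\beta,s)-u(s,f(\beta,\alpha)).
\]
Outside a countable set, $s\mapsto v_2(s,s)$ therefore has derivative $h(s,\alpha)+h(\beta,s)-h(\beta,\alpha)=\lim_{t\uparrow s}h(s,t)$. This is the left derivative of $v_2(s,\cdot)$ at $s$. The symmetric argument identifies the derivative of $s\mapsto v_2(s,s)$ with the right derivative.
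\end{proof}

Since $f$ is locally bounded, every bounded sequence $(p_m)$ has a subsequence along which $v_2(p_m,\cdot)$ converges locally uniformly.

\begin{lemma}\label{persist}
\begin{itemize}
\item[(i)] Let $p_m\to z$ and $p_m'\to z$, and suppose $v_2(p_m,\cdot)\to\varphi$ and $v_2(p'_m,\cdot)\to\psi$. Then $w=\varphi-\psi$ is homogeneous about $z$: $w(z+\lambda y)=\lambda w(z+y)$ for all $\lambda>0$ and all $y$.
\item[(ii)] Let $H$ be a wall of $v_1(\cdot,q)$, and let $q$ and $q'$ lie strictly on the same side of $H$. Then $H$ is a wall of $v_1(\cdot,q')$, with the same jump.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $v_1(p_m,q)=v_2(p_m,q)+\ip{p_m-q}{f(p_m,q)}$. Where $\varphi$ is differentiable, $f(p_m,q)\to\nabla\varphi(q)$, so $v_1(z,q)=\varphi(q)+\ip{z-q}{\nabla\varphi(q)}$. The same holds for $\psi$. Hence the locally Lipschitz function $w$ satisfies Euler's equation $w(q)=\ip{q-z}{\nabla w(q)}$ a.e.

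(ii) Let $e$ be a unit normal of $H$, and let $Q$ be a countable dense set containing $q$ and $q'$. For almost every $z\in H$, all the functions $v_1(\cdot,r)|_H$, $r\in Q$, are differentiable at $z$. Fix such a $z$. For $r\in Q$, the limits $x^\pm(r)=\lim_{\tau\downarrow0}f(z\pm\tau e,r)$ exist and are equidistant from $z$. They differ by $J(r)e$, where $J(r)$ is the jump of $v_1(\cdot,r)$ at $z$.

Apply (i) to suitable sequences $z+\tau_me$ and $z-\tau_me$. For $r\in Q$ we get $x^+(r)\in\partial\varphi(r)$, $x^-(r)\in\partial\psi(r)$ and
\[
w(r)=u(r,x^+(r))-u(r,x^-(r))=J(r)\ip e{r-z}.
\]
By density of $Q$, $\nabla w$ is parallel to $e$ wherever $\varphi$ and $\psi$ are differentiable. Thus $w$ is a positively homogeneous function of $\ip e{\cdot-z}$ alone. Hence $J(q)=J(q')$.
\end{proof}

We also record two differential identities. Because $\nabla_pv_1=f=\nabla_qv_2$, the matrices $S=D_pf$ and $T=D_qf$ are symmetric. Hence $B_{klm}=\partial_{p^k}\partial_{q^l}f^m$ is symmetric in all three indices. Apply $\partial_{p^k}\partial_{q^l}$ to $v_1-v_2=\ip{p-q}f$. The first-order terms cancel and leave $\sum_m(p^m-q^m)B_{klm}=0$. Therefore
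\begin{equation}\label{transport}
(p-q)\cdot\nabla_qS=0,\qquad (p-q)\cdot\nabla_pT=0 .
\end{equation}
In words, $S$ is invariant under dilations of $q$ about $p$, and $T$ is invariant under dilations of $p$ about $q$.

\subsection{Anonymous agents of the same type}

Assume now that both agents have the same type and that $f(p,q)=f(q,p)$. We write the arguments for single-peaked agents. For single-dipped agents, replace ``convex function'' by ``concave function'' and reverse the inequalities between value functions, their derivatives and their jumps.

By (R1), $\Phi(z)=u(z,f(z,z))$ is the value function of the whole range. Unless stated otherwise, best points in this subsection refer to $\Phi$. Let $Y$ be the set where $\Phi$ is differentiable and let $\mu$ be the measure $|\Delta\Phi|$. Put $\varphi_q=v_1(\cdot,q)=v_2(q,\cdot)$. Then $\varphi_q\le\Phi$, with equality at $q$.

\begin{lemma}\label{dom}
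\begin{itemize}
\item[(i)] $S$ has a bounded density with respect to $\mu(dp)\,dq$.
\item[(ii)] For every $q\in Y$, the function $\Phi-\varphi_q$ is convex. In particular, $\varphi_q$ is differentiable on $Y$.
\item[(iii)] $f$ is continuous at every point of $Y\times Y$.
\item[(iv)] Let $K$ be the set of best points at $z$. For $x\in K$ and $q\in Y$, neither $f(z_x(s),q)$ nor $\varphi_{z_x(s)}$ depends on $s\in(0,1)$. The formula $x\circ y=f(z_x(s),z_y(t))$ defines a continuous commutative operation on $K$, with $x\circ x=x$.
\end{itemize}
\end{lemma}

\begin{proof}
Use the coordinates $(p,y)$, where $q=p+y$. Both $S$ and $T$ are positive semidefinite, and $D_p[f(p,p+y)]=S+T$. By \eqref{transport}, $S$ is invariant under $y\mapsto\lambda y$. Hence $0\le S\le D_p[f(p,p+\lambda y)]$ for every $\lambda>0$. By (R2), $f(p,p+\lambda y)\to\nabla\Phi(p)$ as $\lambda\to0$, for each $p\in Y$. Dominated convergence gives
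\[
0\le S\le D^2\Phi(dp)\,dq .
\]
This proves (i), and it proves (ii) for almost every $q$.

Let $q_m\to q\in Y$, and let $\varphi$ be a subsequential limit of $\varphi_{q_m}$. Both $\varphi$ and $\varphi_q$ are convex, lie below $\Phi$ and, by (R2), touch it at $q$. So both have gradient $\nabla\Phi(q)$ at $q$. Their difference is homogeneous about $q$ by Lemma~\ref{persist}(i), and is therefore zero. Thus $\varphi_{q_m}\to\varphi_q$, which extends (ii) to all of $Y$. If also $p_m\to p\in Y$, then $f(p_m,q_m)\in\partial\varphi_{q_m}(p_m)$ converges to $\nabla\varphi_q(p)=f(p,q)$. This is (iii).

By (V2), the segment $z_x(\cdot)$ lies in $Y$ and $\Phi$ is affine on it. By (ii), $\varphi_q$ is affine on it too, and so has the same gradient at all its points. Thus $f(z_x(s),q)$ is independent of $s$ for $q\in Y$. Since $Y$ is dense, so is $\varphi_{z_x(s)}$. Letting $s,t\to0$ and using (R2) shows that $x\circ y\in K$. The other claims follow from (iii), anonymity and (V2).
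\end{proof}

Mollifications of $f$ converge at its points of continuity. By (iii), a linear identity between translates of $f$ that holds a.e.\ therefore holds whenever all the reports involved lie in $Y$.

The next lemma turns separability on a pair of slabs into separability everywhere.

\begin{lemma}\label{spread}
Fix a unit vector $e$. If $\sigma_1=0$ on $\{p^1\in I,\ q^1\in I'\}$ for some nonempty open intervals $I$ and $I'$, then $f$ splits along $e$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\sigma_1$ does not depend on $q$.} Shrink the intervals so that they are disjoint, say with $I$ to the left of $I'$. Fix $k\ge2$ and any $l$, and let $b=B_{1kl}=\partial_{q^l}S_{1k}=\partial_{p^l}T_{1k}$. Differentiating \eqref{transport} gives
\[
(p-q)\cdot\nabla_qb=b,\qquad(p-q)\cdot\nabla_pb=-b .
\]
So the support of $b$ is invariant under dilations of either report about the other. If $p^1<q^1$, such dilations slide $p$ and $q$ along their common line until $p^1\in I$ and $q^1\in I'$. Hence $b=0$ on $\{p^1<q^1\}$. By anonymity and the symmetry of $B$, also $b=0$ on $\{p^1>q^1\}$.

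Let $\bar S$ be the bounded density in Lemma~\ref{dom}(i). Testing against a countable dense family of functions of $q$ gives two facts for $\mu$-almost every $p$. First, $\bar S_{1k}(p,\cdot)$ equals constants $c_+$ and $c_-$ on the two sides of $\{q^1=p^1\}$. Second, $\partial_{q^1}\bar S_{1k}(p,\cdot)=\partial_{q^k}\bar S_{11}(p,\cdot)$. Test the last equation against $\zeta((q^1-p^1)/\varepsilon)\chi(q^\perp)$, where $\zeta(0)=\int\chi=1$. The left side gives $c_+-c_-$. The right side is $O(\varepsilon)$, because $\bar S_{11}$ is bounded. So $c_+=c_-$, and $\nabla_q\sigma_1=0$ everywhere. Consequently,
\begin{equation}\label{indep}
f^\perp(p+\tau e,q)-f^\perp(p,q)\ \text{ is independent of } q\in Y\quad\text{whenever } p,\ p+\tau e\in Y .
\end{equation}

\emph{Step 2: this difference is zero.} Take a line parallel to $e$ on which almost every point is in $Y$ and every point has at most two best points. By (V4), almost every line parallel to $e$ qualifies. Identify the line with $\R$, and let $s,s',t,t'$ range over its points in $Y$. By \eqref{indep} and anonymity, $f^\perp(s,t)=\alpha(s)+\alpha(t)$ for some function $\alpha$. It suffices to show that $\alpha$ is constant.

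On a rectangle with $s<s'<t<t'$, the mixed difference of $f^\perp$ vanishes. By Lemma~\ref{line}(i), so do those of $f^1$ and of $u(r,f)$, and hence that of $|f|^2$. We can thus write $f(s,t)=\xi(s)+\eta(t)$ for $s<t$, with
\begin{equation}\label{orth}
\ip{\xi(s')-\xi(s)}{\eta(t')-\eta(t)}=0\qquad\text{for } s<s'<t<t'.
\end{equation}
Both $\xi^\perp$ and $\eta^\perp$ have the same increments as $\alpha$. The functions $\xi^1$ and $\eta^1$ are monotone in the same direction.

Let $V_\theta$ be the span of the increments of $\xi$ on $(-\infty,\theta)$. These spaces increase with $\theta$, so they are locally constant outside a finite set. On an open interval where $V_\theta=V$, the increments of $\xi$ lie in $V$, and by \eqref{orth} those of $\eta$ are orthogonal to $V$. For increments over any subinterval,
\[
0=\ip{\Delta\xi}{\Delta\eta}=\Delta\xi^1\Delta\eta^1+|\Delta\alpha|^2\ge|\Delta\alpha|^2 .
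\]
So $\alpha$ is a step function with finitely many steps. Suppose it has a step $\delta\neq0$ at $\theta$. Let $s<t$ tend to $\theta$ with two, one or none of them to its left. The three limits of $f(s,t)$ are best points at $\theta$, by (R2). Their components orthogonal to $e$ differ successively by $\delta$, so they are distinct. This contradicts the choice of the line. Hence $\sigma_1=0$, and $\sigma_2=0$ by anonymity.
\end{proof}

\begin{lemma}\label{wall}
\begin{itemize}
\item[(i)] If a point has exactly two best points, their perpendicular bisector is a wall of $\Phi$.
\item[(ii)] The rule $f$ splits along the normal of every wall of $\Phi$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x$ and $y$ be the best points at $z$, named so that $x\circ y=x$. Let $H$ be their bisector and $e$ its unit normal toward the side where $y$ is preferred. Write $y-x=ce$, so that $c$ is the jump of $\Phi$ at $z$. Put $\varphi^x=\varphi_{z_x(s)}$ and $\varphi^y=\varphi_{z_y(s)}$.

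Both functions lie below $\Phi$ and touch it at $z$, as we see by letting $s\to0$. So their subdifferentials at $z$ lie in $[x,y]$. The gradient of $\varphi^y$ is $y$ on $z_y(\cdot)$ and $x$ on $z_x(\cdot)$, so $\partial\varphi^y(z)=[x,y]$. The gradient of $\varphi^x$ on $z_y(\cdot)$ is $x$. Monotonicity of $\partial\varphi^x$ gives, for either type, $\ip{x-x'}{y-z}\ge0$ for all $x'\in\partial\varphi^x(z)$. Since $\ip{y-x}{y-z}=c^2/2>0$, this forces $\partial\varphi^x(z)=\{x\}$.

By Lemma~\ref{persist}(i), $\varphi^y-\varphi^x$ is homogeneous about $z$, so it is determined by its directional derivatives there. Hence
\begin{equation}\label{ridge}
\varphi^y(q)-\varphi^x(q)=c\max\{\ip e{q-z},0\}\qquad\text{for all } q\in\R^d .
\end{equation}
Since $\Phi-\varphi^y$ and $\varphi^x$ are convex, the jump of $\Phi$ is at least $c$ at every point of $H$. Almost every $z'\in H$ therefore has exactly two best points, with bisector $H$ and jump $c'\ge c$. The same argument applied at $z'$ gives $c\ge c'$. So $H$ is a wall.

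(ii) Let the wall be $H=\{z^1=0\}$, with jump $c$. Almost every $z\in H$ has two mirror-image best points and jump $c$. For such a $z$, let $z^+$ and $z^-$ be the midpoints of the two segments in (V2), on the positive and negative sides of $H$. By \eqref{ridge}, for $q\in Y$ the difference $f(z^+,q)-f(z^-,q)$ equals $ce$ on one side of $H$, which we call the active side of $z$. It equals $0$ on the other side.

For two such points $z$ and $\bar z$, the expression
\[
f(z^+,\bar z^+)-f(z^-,\bar z^+)-f(z^+,\bar z^-)+f(z^-,\bar z^-)
\]
equals $ce$ or $-ce$ according to the active side of $z$. By anonymity it is symmetric in $z$ and $\bar z$. So all these points have the same active side, which we take to be the positive one.

Let $q\in Y$ with $q^1>0$. The outcomes $f(z^\pm,q)$ are best points of $\varphi_q$ at $z$ and differ by $ce$. Hence $f^1(z^+,q)=c/2$. By Lemma~\ref{dom}(ii), $\varphi_q|_H$ is differentiable at $z$. Its gradient is $f^\perp(z^+,q)$, and $f(z^+,q)=\lim_{\tau\downarrow0}f(z+\tau e,q)$.

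On $\{q^1>0\}$, define a.e.\ the measurable, locally bounded function
\[
\tilde f(p,q)=\begin{cases}f(p,q)&\text{if }p^1>0,\\ f(z^+,q),\ \text{ where } z=(0,p^\perp),&\text{if }p^1<0.\end{cases}
\]
For $p^1<0$ we have $u(p,\tilde f)=\varphi_q(z)+cp^1/2$ and $u(q,\tilde f)=\varphi_{z^+}(q)$. The first expression joins $\varphi_q$ continuously across $H$. Thus $\nabla_p[u(p,\tilde f)]=\tilde f=\nabla_q[u(q,\tilde f)]$ throughout $\{q^1>0\}$. These are the only properties used to derive \eqref{transport}, so $\nabla_q\tilde f^1$ is invariant under dilations of $p$ about $q$.

Now $\nabla_q\tilde f^1$ vanishes where $p^1<0$. Hence it vanishes where $p^1<q^1$. So $\sigma_2=0$ on $\{0<p^1<q^1\}$, and by anonymity $\sigma_1=0$ on $\{0<q^1<p^1\}$. Lemma~\ref{spread} applies.
\end{proof}

A value function can have kinks without any point having exactly two best points. This happens for a sphere. The next lemma rules out such behavior for $\Phi$.

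\begin{lemma}\label{disc}
Suppose that the set $K$ of best points at $z$ has at least two elements. Then $K$ is disconnected, and $\Phi$ has walls whose unit normals are arbitrarily close to the linear span of $K-K$.
\end{lemma}

\begin{proof}
We first show that the first claim implies the second. Partition $K$ into nonempty compact sets $K_1$ and $K_2$, and take small disjoint closed neighborhoods $W_1$ and $W_2$ of them. On a small ball around $z$, all best points lie in $W_1\cup W_2$. By (V2), this ball contains an open set on which all best points lie in $W_1$, and another on which they lie in $W_2$. By (V4), we can join these open sets by a segment whose points have at most two best points.

The points of the segment with a best point in $W_1$ form a closed set, and likewise for $W_2$. By connectedness, some point has exactly one best point in each. Lemma~\ref{wall}(i) gives a wall, and shrinking $W_1$ and $W_2$ gives the claim about normals.

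We prove the first claim for all rules of this subsection at once, by induction on the dimension $m$ of the affine hull of $K$. Take $z=0$. If $m=1$, then $K$ has two points. Let $m\ge2$.

Suppose that every nonconstant linear function on $K$ has a unique maximizer. Then the relative boundary of $\conv K$ lies in $K$. Since $K$ lies on a sphere, it is an entire sphere of dimension $m-1\ge1$. The maps $x\mapsto x\circ y$ and $y\mapsto x\circ y$ have the same degree, by commutativity. Their degrees add up to that of $x\mapsto x\circ x$, which is $1$. This is impossible. So some nonconstant function $\ip{p_0}{\cdot}$ has a set $K'$ of at least two maximizers in $K$. The affine hull of $K'$ has dimension less than $m$.

For each $p$, choose a maximizer $x(p)$ of $\ip p\cdot$ on $K$. Since $K$ lies on a sphere centered at $0$, the maximizers are the points of $K$ nearest to $p$. The rule $g(p,q)=x(p)\circ x(q)$ is anonymous and has range $K$. We claim that it is strategy-proof for two single-peaked agents, whichever type the agents of $f$ have.

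Fix $y\in K$ and let $\varphi=\varphi_{z_y(s)}$. For $x\in K$, the gradients of $\varphi$ and $\Phi-\varphi$ on $z_x(\cdot)$ are $x\circ y$ and $x-x\circ y$. These vectors therefore belong to $\partial\varphi(0)$ and $\partial(\Phi-\varphi)(0)$. So for all $x,x'\in K$,
\[
x'\circ y+(x-x\circ y)\in\partial\Phi(0)=\conv K .
\]
Taking $x=x(p)$ yields $\ip p{x'\circ y}\le\ip p{x(p)\circ y}$, which proves the claim.

The best points of the range of $g$ at $p_0$ form the set $K'$. By induction $K'$ is disconnected, so the single-peaked value function of $K$ has a wall $H$, with some jump $c>0$. Almost every point of $H$, and hence every point, is at distance at least $c/2$ from $K$. Since $K$ has points on both sides of $H$, it is disconnected.
\end{proof}

Call a value function \textbf{regular} if it has the form
\begin{equation}\label{reg}
v(z)=w_0(z^E)+\sum_{l=1}^k w_l(\ip{e_l}z),
\end{equation}
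where $e_1,\dots,e_k$ are orthonormal, $E$ is their orthogonal complement, and $w_0$ is differentiable.

\begin{proposition}\label{pair}
For every $q\in Y$, the function $\varphi_q$ is regular.
\end{proposition}

\begin{proof}
By Lemmas~\ref{wall}(ii) and~\ref{dom}(iii), both $\Phi$ and $\varphi_q$ are separable along the normal of each wall of $\Phi$. By (V6), these normals form, up to sign, an orthonormal family. So both functions have the form \eqref{reg}, except possibly for the differentiability of $w_0$.

Take any $z$ whose coordinates along $e_1,\dots,e_k$ are points of differentiability of the corresponding summands of $\Phi$. Its set $K$ of best points satisfies $K-K\subseteq E$. All wall normals are orthogonal to $E$, so Lemma~\ref{disc} forces $|K|=1$. Thus $z\in Y$, and $\varphi_q$ is differentiable at $z$. Since $z^E$ was arbitrary, the proof is complete.
\end{proof}

\section{The proof of the characterization}\label{s5}

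\subsection{Finding the axes}

A regular function fails to be differentiable exactly on the countably many hyperplanes given by the kinks of $w_1,\dots,w_k$. These hyperplanes are its walls. It is separable along the normal of each wall, and any two walls are parallel or orthogonal. In the single-dipped case, (V3) and (V5) show that $w_0$ is affine. Moreover, each $w_l$ then has at most two slopes, because only the two extremes of a subset of the line can be farthest points.

\begin{proposition}\label{axes}
Let $|A|\ne1$ and $|D|\ne1$, and let $f$ be strategy-proof and type-anonymous. There are orthonormal vectors $e_1,\dots,e_k$ such that $f$ splits along each of them and, for every $i$ and almost every $p_{-i}$, the function $v_i(\cdot,p_{-i})$ has the form \eqref{reg} with these vectors and a differentiable $w_0$.
\end{proposition}

\begin{proof}
Call $r=p_{-i}$ \emph{good} if $v_i(\cdot,r)$ is regular and is differentiable at $r_j$ for every $j\ne i$. Almost every $r$ is good. For regularity, pair $i$ with another agent of her type and apply Proposition~\ref{pair}. For differentiability at $r_j$, apply Lemma~\ref{line}(ii) along each coordinate direction, and recall that a convex or concave function with all partial derivatives at a point is differentiable there. Fubini's theorem applies in both cases, because the differentiability conditions are expressed through difference quotients of measurable functions.

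An \emph{axis of $i$} is a unit normal of a wall $H$ of $v_i(\cdot,r)$, for some good $r$. No $r_j$ lies on $H$. Let $U$ be the product of the open half-spaces bounded by $H$ that contain the $r_j$. Applying Lemma~\ref{persist}(ii) to one agent at a time, we obtain:
\begin{equation}\label{U}
H\text{ is a wall of } v_i(\cdot,r'),\text{ with the same jump, for every } r'\in U .
\end{equation}

\emph{Step 1: a criterion for splitting.} Fix $e$, and suppose that $\sigma_j=0$ for all $j\in D$. If $A\neq\emptyset$, suppose also that for some $i\in A$ we have $\sigma_i=0$ on a product of $n$ open half-spaces with normals $\pm e$. We show that $f$ splits along $e$.

For $j\in D$ and $l,m\ge2$,
\[
\partial_{p_j^1}\sigma_i^l=\partial_{p_i^1}\sigma_j^l=0,\qquad \partial_{p_j^m}\sigma_i^l=\partial_{p_i^l}\sigma_j^m=0 .
\]
So $\sigma_i$ does not depend on $p_D$, and the half-spaces of the agents in $D$ can be replaced by $\R^d$. Now take $i'\in A\setminus\{i\}$. For almost all reports of the remaining agents in their sets, Lemma~\ref{spread} applies to the pair $i,i'$. So the half-spaces of $i$ and $i'$ can be replaced by $\R^d$ as well. Doing this for each $i'$ gives $\sigma_i=0$ everywhere. Type-anonymity gives the same for all of $A$.

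\emph{Step 2: axes of single-dipped agents.} Let $j\in D$. If two axes of $j$ are not parallel, the corresponding sets $U$ have a nonempty open intersection. This contains a good $r$, at which both walls are present. So the two axes are orthogonal.

Let $e$ be an axis of $j$. For every good $r$, the function $v_j(\cdot,r)$ is affine apart from functions of coordinates parallel or orthogonal to $e$. It is thus separable along $e$. Hence $\sigma_j=0$, and by type-anonymity this holds for all of $D$.

Let $H=\{z^1=\theta\}$ be a wall that defines $e$, with jump $c$, and let $U$ be as in \eqref{U}. For good $r\in U$, the summand of $v_j(\cdot,r)$ along $e$ has exactly two slopes, so $f^1=\theta+c/2$ whenever $p_j^1>\theta$. Thus $f^1$ is a.e.\ constant on a product of $n$ half-spaces, and all $\sigma_i$ vanish there. By Step 1, $f$ splits along $e$.

\emph{Step 3: axes of single-peaked agents.} Let $e$ be an axis of $i\in A$, with $U$ as in \eqref{U}. By Step 2, for almost every $r\in U$ the function $v_i(\cdot,r)$ is separable along each axis of the agents in $D$. By (V6), $e$ is parallel or orthogonal to each of those axes. As in Step 2, this gives $\sigma_j=0$ in direction $e$ for all $j\in D$. For good $r\in U$, the regular function $v_i(\cdot,r)$ is separable along $e$. So $\sigma_i=0$ on $\R^d\times U$, and Step 1 applies.

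Thus $f$ splits along every axis. By \eqref{U} and (V6), the axes form an orthonormal family up to sign. For almost every $r$, the function $v_i(\cdot,r)$ is separable along all of them, and it is differentiable off countably many hyperplanes normal to them. Its summand on $E$ is therefore differentiable.
\end{proof}

\subsection{The rule on one axis}

The results of Gallo (2024) concern all strict single-peaked and single-dipped preferences. They do not apply directly to Euclidean preferences, so we give a separate argument. A rule $h$ on the line is \textbf{continuous from above} if $h(t^m)\to h(t)$ whenever $t^m\to t$ with $t_i^m\ge t_i$ for $i\in A$ and $t_j^m\le t_j$ for $j\in D$.

\begin{proposition}\label{one}
Let $d=1$. If $h$ is strategy-proof, type-anonymous and continuous from above, then it is a median--quota rule on the closure $\Omega$ of its range.
\end{proposition}

\begin{proof}
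The rule is nondecreasing in each peak and nonincreasing in each dip. If $h(\cdot,t_{-i})$ is discontinuous at $\theta$, its one-sided limits are $\theta\pm\rho$ for some $\rho>0$. Call the discontinuity \emph{clean} if no other agent reports $\theta$. By Lemma~\ref{line}(ii), for almost every $t_{-i}$ all discontinuities are clean.

At a clean discontinuity, Lemma~\ref{persist}(ii) lets us move the other reports arbitrarily near $\theta$. Together with (R2), this gives:
\begin{equation}\label{clean}
\text{both }\theta\pm\rho\text{ are cluster values of } h\text{ at }(\theta,\dots,\theta),\text{ and } |h(\theta,\dots,\theta)-\theta|=\rho .
\end{equation}

\emph{Step 1: for fixed $t_A$, the rule $h(t_A,\cdot)$ is constant or is a vote by quota between two points.} We may assume $A=\emptyset$. By (R1), the range has a minimum $x$ and a maximum $y$. Suppose $x<y$. Since $h(\theta,\dots,\theta)$ is a farthest point of the range from $\theta$, \eqref{clean} shows that every clean discontinuity has $\theta-\rho=x$ and $\theta+\rho=y$.

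Thus, for almost every $t_{-j}$, the function $h(\cdot,t_{-j})$ is constant or switches from $y$ to $x$ at $\theta=(x+y)/2$. So $h$ is a.e.\ constant on each open orthant with vertex $(\theta,\dots,\theta)$, and adjacent orthants have equal values or the values $x$ and $y$. By (R1) and monotonicity, the value is $y$ when all dips are below $\theta$ and $x$ when all are above. Monotonicity and anonymity now give a quota. Continuity from above extends the formula to all profiles.

\emph{Step 2: at a clean discontinuity, $(\theta-\rho,\theta+\rho)$ is a gap of $\Omega$.} Suppose some outcome is at distance less than $\rho$ from $\theta$. Moving the peaks to $\theta$ one at a time produces an outcome $x$ with $|x-\theta|<\rho$. Moving the dips to $\theta$ as well produces an outcome $y$ with $|y-\theta|=\rho$.

By Step 1, when all peaks are at $\theta$ the agents in $D$ vote between $x$ and $y$. The midpoint of $x$ and $y$ is not $\theta$. Merge the agents in $D$ and apply Lemma~\ref{persist}(ii). With Step 1, it shows that the vote is between the same two points for all peaks near $\theta$. Every agent with a dip near $\theta$ votes for $y$. So $h=y$ near $(\theta,\dots,\theta)$, contrary to \eqref{clean}.

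\emph{Step 3: the formula.} Let $j\in D$. By Step 2, for almost every $t_{-j}$ no point of $\Omega$ lies strictly between two values of $h(\cdot,t_{-j})$. By continuity from above, this holds for every $t_{-j}$. So the votes in Step 1 are quota votes on gaps of $\Omega$.

Let $i\in A$. By Step 2, for almost every $t_{-i}$ the closure of her option set is the intersection of $\Omega$ with an interval. Hence, for $|t_i|\le M$,
\[
h(t)=\max\big\{h(-M,t_{-i}),\ \min\{\pi(t_i),h(M,t_{-i})\}\big\}.
\]
This too extends to every $t_{-i}$. Let $\gamma_k^M(t_D)$ be the outcome when $k$ peaks are at $M$ and the others are at $-M$. It is nondecreasing in $k$. Applying the last identity to each agent in $A$ gives, for $t_A\in[-M,M]^A$,
\[
h(t)=\max_{C\subseteq A}\min\Big\{\gamma^M_{|C|}(t_D),\min_{i\in C}\pi(t_i)\Big\}
=\med\big\{(\pi(t_i))_{i\in A},\gamma_0^M(t_D),\dots,\gamma_a^M(t_D)\big\}.
\]
Each $\gamma_k^M$ is a constant in $\Omega$ or a quota vote on a gap. There are finitely many quotas, and distinct gaps do not overlap. So along a sequence $M\to\infty$, each $\gamma_k^M$ either is one fixed quota vote or converges to a constant in $\Omega\cup\{\pm\infty\}$. Passing to the limit completes the proof.
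\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Consider a median--quota rule. An agent $i\in A$ obtains $\pi(t_i)$ truncated to an interval whose endpoints lie in $\Omega\cup\{\pm\infty\}$ and do not depend on her report. This is a nearest point of her option set. An agent in $D$ cannot affect the first step. If that step selects a gap, her truthful vote can only favor an endpoint that she weakly prefers. So median--quota rules are strategy-proof. Squared distances add over orthogonal components, so $F$ is strategy-proof. Type-anonymity is clear.

(ii) Take $e_1,\dots,e_k$ from Proposition~\ref{axes}. Since $f$ splits along each of them, we have a.e.
\[
f(p)=f_0\big((p_i^E)_{i\in N}\big)+\sum_l f_l\big((\ip{e_l}{p_i})_{i\in N}\big)e_l .
\]
Each factor is type-anonymous a.e. By (V5), it satisfies the incentive constraints for almost all pairs of a profile and a deviation.

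By Proposition~\ref{axes} and (V3), $f_0$ has bounded distributional derivatives in the peaks and zero derivatives in the dips. So it equals a.e.\ a Lipschitz function $F_0$ of the peaks alone. By continuity, $F_0$ is anonymous and strategy-proof.

For $l\ge1$, average $f_l$ over the cube $\prod_{i\in A}(t_i,t_i+\delta)\times\prod_{j\in D}(t_j-\delta,t_j)$. These averages are continuous, type-anonymous, nondecreasing in the peaks and nonincreasing in the dips. They decrease as $\delta\downarrow0$. Their limit $h_l$ is monotone and upper semicontinuous, and hence continuous from above. By Lebesgue's differentiation theorem, $h_l=f_l$ a.e. Limits from above show that $h_l$ satisfies all incentive constraints. By Proposition~\ref{one}, it is a median--quota rule.

We have found an orthogonal two-step rule $F$ that equals $f$ a.e. Apply Lemma~\ref{meas} to the null set of profiles that have a tie or satisfy $f\ne F$. This shows that every $f(p)$ is a limit of values of $F$ at tie-free profiles tending to $p$. Since $F$ is continuous at tie-free profiles, $f=F$ at all of them.
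\end{proof}

The range $C_0$ of $F_0$ is convex. Indeed, if $A\neq\emptyset$, then by (R1) the map $z\mapsto F_0(z,\dots,z)$ is a continuous nearest-point map onto $C_0$. So $C_0$ is closed and (V3) applies. The outcomes of $F$ at tie-free profiles form a product $P=C_0\times P_1\times\dots\times P_k$, with $P_l\subseteq\Omega_l$. By the theorem, $P$ is a dense subset of the range of $f$.

\begin{proof}[Proof of Corollary~\ref{plane}]
If the range contains no segment, then $C_0$ is a point and $F_0$ is constant. If $\dim E=1$, apply Proposition~\ref{one} to $F_0$. If $\dim E=2$ and $F_0$ is not constant, apply Proposition~\ref{KR}. In each case $F_0$ is itself an orthogonal product of median--quota rules. Lemma~\ref{meas} covers the ties as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{voice}]
(i) Suppose no peak creates a tie. Near $p_A$, the first step on each axis selects either one fixed gap or a point that varies continuously. Now apply Theorem~\ref{main}(ii).

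(ii) The closure of $P$ is connected, so the closure of each $P_l$ is an interval contained in $\Omega_l$. This interval contains the range of $h_l$, and it cannot contain both endpoints of a gap. Hence $h_l$ ignores $D$ and is $1$-Lipschitz in each peak. Thus $F$ is continuous, and $f=F$ everywhere.

(iii) If two factors of $P$ have more than one point, $P$ contains the corners of a rectangle. If $C_0$ has more than one point, or some $P_l$ has more than two, $P$ contains three collinear points. Otherwise $|P|\le2$.
\end{proof}

\section{Concluding Remarks}\label{s6}

On a line, any gap in the range can be used to give the single-dipped agents a vote. With Euclidean preferences in higher dimensions, and no type with exactly one member, only empty slabs can serve this purpose, and any two of them must be parallel or perpendicular. A planner who wants to consult the opponents of a facility must therefore give up a whole strip of the map. The two-step structure of Gallo (2024) survives, with the corners of a box in place of a contiguous pair.

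The equivalence between individual and group strategy-proofness does not survive. Under the coordinatewise median, the peaks $(0,1)$, $(1,0)$ and $(-1,-1)$ lead to the origin, and the first two agents both gain by reporting $(1/2,1/2)$.

Three matters lie outside our results. We do not classify the continuous factor $F_0$ when $\dim E\ge3$. We confine the outcomes at ties to limits of nearby outcomes, but we do not list the admissible ways of choosing among them. Finally, the proof uses peaks and dips throughout $\R^d$, and further rules may exist if they are known to lie in a smaller region.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alberti, G., L. Ambrosio and P. Cannarsa (1992): ``On the singularities of convex functions,'' \emph{Manuscripta Mathematica}, 76.
\item Alcalde-Unzu, J., O. Gallo and M. Vorsatz (2024): ``Strategy-proofness with single-peaked and single-dipped preferences,'' \emph{Games and Economic Behavior}, 147; arXiv:2303.05781.
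\item Alcalde-Unzu, J. and M. Vorsatz (2018): ``Strategy-proof location of public facilities,'' \emph{Games and Economic Behavior}, 112.
\item Barber\`a, S., D. Berga and B. Moreno (2012): ``Domains, ranges and strategy-proofness: the case of single-dipped preferences,'' \emph{Social Choice and Welfare}, 39.
\item Barber\`a, S. and M. Jackson (1994): ``A characterization of strategy-proof social choice functions for economies with pure public goods,'' \emph{Social Choice and Welfare}, 11.
\item Barber\`a, S., J. Mass\'o and S. Serizawa (1998): ``Strategy-proof voting on compact ranges,'' \emph{Games and Economic Behavior}, 25.
\item Barber\`a, S. and B. Peleg (1990): ``Strategy-proof voting schemes with continuous preferences,'' \emph{Social Choice and Welfare}, 7.
\item Border, K. and J. Jordan (1983): ``Straightforward elections, unanimity and phantom voters,'' \emph{Review of Economic Studies}, 50.
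\item Chen, S. and P. Wang (2026): ``Strategy-proof choice on strictly convex frontiers,'' arXiv:2609.26302.
\item Chichilnisky, G. (1980): ``Social choice and the topology of spaces of preferences,'' \emph{Advances in Mathematics}, 37.
\item Feigenbaum, I. and J. Sethuraman (2015): ``Strategyproof mechanisms for one-dimensional hybrid and obnoxious facility location,'' arXiv:1412.3414.
\item Gallo, O. (2024): ``Anonymity and strategy-proofness on a domain of single-peaked and single-dipped preferences,'' arXiv:2410.03387.
\item Gibbard, A. (1973): ``Manipulation of voting schemes: a general result,'' \emph{Econometrica}, 41.
\item Jia, J. (2026): ``Strategyproof aggregation in Euclidean spaces: rigidity and median optimality,'' arXiv:2609.19394.
\item Kim, K. H. and F. W. Roush (1984): ``Nonmanipulability in two dimensions,'' \emph{Mathematical Social Sciences}, 8.
\item Manjunath, V. (2014): ``Efficient and strategy-proof social choice when preferences are single-dipped,'' \emph{International Journal of Game Theory}, 43.
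\item Mass\'o, J. and I. Moreno de Barreda (2011): ``On strategy-proofness and symmetric single-peakedness,'' \emph{Games and Economic Behavior}, 72.
\item Moulin, H. (1980): ``On strategy-proofness and single peakedness,'' \emph{Public Choice}, 35.
\item \"Ozt\"urk, M., H. Peters and T. Storcken (2013): ``Strategy-proof location of a public bad on a disc,'' \emph{Economics Letters}, 119.
\item \"Ozt\"urk, M., H. Peters and T. Storcken (2014): ``On the location of public bads: strategy-proofness under two-dimensional single-dipped preferences,'' \emph{Economic Theory}, 56.
\item Peters, H., H. van der Stel and T. Storcken (1993): ``Range convexity, continuity, and strategy-proofness of voting schemes,'' \emph{Zeitschrift f\"ur Operations Research}, 38.
\item Rochet, J.-C. (1987): ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{Journal of Mathematical Economics}, 16.
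\item Satterthwaite, M. (1975): ``Strategy-proofness and Arrow's conditions,'' \emph{Journal of Economic Theory}, 10.
\item Zhou, L. (1991): ``Impossibility of strategy-proof mechanisms in economies with pure public goods,'' \emph{Review of Economic Studies}, 58.
\end{list}
\end{document}
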